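# Sharp Rates for the Generalized Proximal-Point Method and the Size of the Anchor Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized proximal-point method of Kanzow and Steck applies the proximal mapping with parameter $\gamma$ to an arbitrary anchor from a bounded set $B$. For a convex function with a minimizer, the error in the function value is $\mathcal O(1/\gamma)$. We study how the worst-case error depends on $B$. Let $B$ be convex and of finite dimension $b$ in a Hilbert space $X$. We prove that a nonincreasing function $h$ is an eventual lower bound for this error on some convex problem if and only if $\int_1^\infty(\gamma h(\gamma))^p\,d\gamma/\gamma<\infty$, where $p=1+\frac12\min\{b,\dim X-1\}$. For arbitrary bounded sets in infinite-dimensional spaces, we obtain two-sided estimates in terms of packing numbers. The analysis also gives a weak Kurdyka–Łojasiewicz-type integrability condition, with optimal exponent $(n+1)/2$, for every proper lower semicontinuous convex function on $\mathbb R^n$ with a minimizer.

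## 1 Introduction

Throughout, $X\neq\{0\}$ is a real Hilbert space, and we are interested in the problem

$$\min_{x\in X}\ f(x).\tag{1}$$

We call $f:X\to\mathbb R\cup\{+\infty\}$ *admissible* if it is proper, lower semicontinuous and convex, and if the solution set $S$ of (1) is nonempty. The optimal value is $f_{\min}$.

Kanzow and Steck [12] introduced the iteration $x^{k+1}=\operatorname{prox}_{\gamma_kf}(u^k)$, where the *anchors* $u^k$ are chosen freely from a bounded set $B$. It is the dual form of the safeguarded augmented Lagrangian method [4], and it reduces to Tikhonov regularization if $B$ is a point. They proved that $f(x^{k+1})-f_{\min}=\mathcal O(1/\gamma_k)$ and gave an example where this order is attained. Later work has dealt with inexact steps, projected anchors and growing safeguards [3, 8].

The example in [12] uses infinitely many orthonormal anchors. For a single anchor, in contrast, the classical formula for the derivative of the Moreau envelope shows that the error is integrable in $\gamma$. This suggests a question that does not seem to have been considered: *how much accuracy is lost by letting the anchor move within a given set $B$?*

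We give two answers.

* Let $B$ be convex and of finite dimension $b$, and put $p=1+\frac12\min\{b,\dim X-1\}$. There is an admissible $f$ whose worst-case error eventually dominates a given nonincreasing function $h$ if and only if $\int_1^\infty(\gamma h(\gamma))^p\,d\gamma/\gamma<\infty$ (Theorem 3.3). For a full-dimensional box in $\mathbb R^n$, the error can therefore stay above $\gamma^{-1}(\log\gamma)^{-\alpha}$ exactly when $\alpha>2/(n+1)$.
* Let $X$ be infinite-dimensional, and let $B$ be any bounded set. The worst-case number of dyadic parameters $\gamma$ with error at least $\varepsilon/\gamma$ is of the order of $1/\varepsilon$ times the packing number of $B$ at a scale of order $\sqrt\varepsilon$, provided the distance to a minimizer is normalized. Moreover, the rate $o(1/\gamma)$ holds for all admissible $f$ exactly when $B$ is relatively compact (Theorem 3.6).

The closest results of this type that we know concern a single trajectory. Güler [10] estimated the function values of the classical proximal-point method, and Siegel and Wojtowytsch [15] characterized the possible decay along convex gradient flows. In the latter setting, the error is always integrable and all finite dimensions behave alike. Neither statement holds for moving anchors.

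The reason is related to the Kurdyka–Łojasiewicz (KL) inequality. Bolte, Daniilidis, Ley and Mazet [5] characterized it by an integrability condition and showed that it can fail for a convex $C^2$ function in the plane. Bolte and Pauwels [6] gave examples of class $C^k$. We determine the exact exponent with which a condition of this kind holds for all admissible functions on $\mathbb R^n$ (Theorem 2.6 and Example 3.4).

Section 2 contains the upper bounds. In Section 3, we construct matching examples and deduce the two characterizations. Section 4 transfers the results to augmented Lagrangian methods, and Section 5 closes with some remarks.

**Notation:** We write $U_r(x)$ for the closed ball of radius $r$ around $x$, and $t_+=\max\{t,0\}$. The packing number $N(B,r)$ is the supremum of the cardinalities of finite subsets of $B$ with pairwise distances at least $r$. The dimension of a set is that of its affine hull. We use $\inf\emptyset=\infty$ and $1/\infty=0$. Standard facts from convex analysis can be found in [2].

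## 2 Rates for the Generalized Proximal-Point Method

In this section, $f$ is admissible and $B\subseteq X$ is nonempty and bounded. We write $J_\gamma u=\operatorname{prox}_{\gamma f}(u)$ for the minimizer of $\gamma f+\frac12\|\cdot-u\|^2$. Thus $x=J_\gamma u$ if and only if $u-x\in\gamma\,\partial f(x)$. Without its stopping test, the method from [12] reads as follows.

**Algorithm 2.1.** *For $k=1,2,\dots$, choose $u^k\in B$ and $\gamma_k>0$, and set $x^{k+1}=J_{\gamma_k}u^k$.*

We put $\gamma_0=0$. Since the anchors are free, the best bound for $f(x^{k+1})-f_{\min}$ that covers all runs is $E(\gamma_k)$, where

$$E(\gamma)=E_{f,B}(\gamma)=\sup_{u\in B}f(J_\gamma u)-f_{\min}.$$

We measure this function by

$$[E]_p=\Big(p\int_0^\infty(\gamma E(\gamma))^p\,\frac{d\gamma}\gamma\Big)^{1/p}\quad\text{and}\quad\nu_{f,B}(\varepsilon)=\#\{j\in\mathbb Z:2^jE(2^j)\ge\varepsilon\}.$$

The first lemma collects well-known facts.

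**Lemma 2.2.** *Let $u\in X$, $x^*\in S$ and $x=J_\gamma u$. Then*

$$\gamma(f(x)-f_{\min})\le\tfrac14\|u-x^*\|^2\quad\text{and}\quad\|x-x^*\|^2+\|u-x\|^2\le\|u-x^*\|^2.$$

*Moreover, $f(J_\gamma u)$ and $E(\gamma)$ are nonincreasing in $\gamma$.*

*Proof.* Both estimates follow from $0\le\gamma(f(x)-f_{\min})\le\langle u-x,x-x^*\rangle$. For $x'=J_{\gamma'}u$, test each of the two minimization problems with the solution of the other and add. This gives $(\gamma-\gamma')(f(x)-f(x'))\le0$. □

Our first tool shows that large errors cannot occur repeatedly at nearby anchors.

**Lemma 2.3.** *Let $(x^k)$ be generated by Algorithm 2.1 with nondecreasing $(\gamma_k)$. Then, for every $w\in X$,*

$$\sum_{k\ge1}\Big(\sqrt{2(\gamma_k-\gamma_{k-1})(f(x^{k+1})-f_{\min})}-\|u^k-w\|\Big)_+^2\le\operatorname{dist}(w,S)^2.\tag{2}$$

*Proof.* Assume $f_{\min}=0$. Put $\phi_0=0$ and $\phi_k(w)=\min_x\{\gamma_kf(x)+\frac12\|x-w\|^2\}$. These functions are convex with 1-Lipschitz gradients, and $\phi_{k-1}\le\phi_k\le\frac12\operatorname{dist}(\cdot,S)^2$. Hence $\psi_k=\phi_k-\phi_{k-1}$ satisfies

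$$0\le\psi_k(u)\le\psi_k(w)+\langle\nabla\psi_k(w),u-w\rangle+\tfrac12\|u-w\|^2\quad\text{for all }u,w\in X.$$

The choice $u=w-\nabla\psi_k(w)$ yields Glaeser's inequality $\|\nabla\psi_k(w)\|^2\le2\psi_k(w)$, cf. [9]. Inserting this above, we obtain

$$\sqrt{2\psi_k(u)}\le\sqrt{2\psi_k(w)}+\|u-w\|.$$

Since $\phi_{k-1}(u^k)\le\gamma_{k-1}f(x^{k+1})+\frac12\|x^{k+1}-u^k\|^2$, we also have $\psi_k(u^k)\ge(\gamma_k-\gamma_{k-1})f(x^{k+1})$. Therefore the $k$th term in (2) is at most $2\psi_k(w)$. The sum of these bounds telescopes and is at most $\operatorname{dist}(w,S)^2$. □

In particular, if $\sum_k\|u^k-w\|^2<\infty$ for some $w$, then $\sum_k(\gamma_k-\gamma_{k-1})(f(x^{k+1})-f_{\min})<\infty$, as for a fixed anchor. For general anchors, we average (2) over $w$.

**Theorem 2.4.** *Let $x^*\in S$ and $B\subseteq U_R(x^*)$ with $R>0$.*

*(a) For every $\varepsilon>0$, we have $\nu_{f,B}(\varepsilon)\le4R^2\varepsilon^{-1}N(B,\sqrt\varepsilon/2)$.*

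*(b) If $B$ has finite dimension $b$, then $[E]_{1+b/2}\le13R^2$.*

*Proof.* Let $I\subseteq\mathbb Z$ be finite. For $j\in I$, let $v_j\in B$ and $\alpha_j=2^j(f(J_{2^j}v_j)-f_{\min})$. Apply Lemma 2.3 to a run that starts with the parameters $2^j$, $j\in I$, in increasing order. In these steps $2(\gamma_k-\gamma_{k-1})\ge\gamma_k$, so

$$\sum_{j\in I}\big(\sqrt{\alpha_j}-\|v_j-w\|\big)_+^2\le\|w-x^*\|^2\quad\text{for all }w\in X.\tag{3}$$

(a) We may assume that the packing number is finite. Let $W\subseteq B$ attain it, so that every point of $B$ lies within $\sqrt\varepsilon/2$ of $W$. Suppose that $2^jE(2^j)\ge\varepsilon$ for all $j\in I$. Given $\varepsilon'\in(\varepsilon/4,\varepsilon)$, choose the $v_j$ such that $\alpha_j\ge\varepsilon'$. Summing (3) over $w\in W$ gives

$$\#I\cdot(\sqrt{\varepsilon'}-\sqrt\varepsilon/2)^2\le\#W\cdot R^2.$$

Now let $\varepsilon'\uparrow\varepsilon$.

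(b) Let $p=1+b/2$, and let $A$ be the affine hull of $B$. The set $\Omega=A\cap U_{5R/4}(x^*)$ is a $b$-dimensional ball of radius at most $5R/4$. By Lemma 2.2, $\sqrt{\alpha_j}\le R/2$. Hence $\Omega$ contains the ball in $A$ of radius $\sqrt{\alpha_j}/2$ around $v_j$, on which the $j$th term of (3) is at least $\alpha_j/4$. Integrating (3) over $\Omega$, with counting measure if $b=0$, gives

$$\sum_{j\in I}(\alpha_j/4)^p\le(5R/4)^{2p}.$$

Taking suprema over the $v_j$ and $I$, and using the monotonicity of $E$, we conclude that

$$[E]_p^p\le\sum_{j\in\mathbb Z}\big(2^{j+1}E(2^j)\big)^p\le(25R^2/2)^p.\qquad\square$$

If $B$ has full dimension in $\mathbb R^n$, the exponent in (b) can be lowered by $1/2$. To show this, we use a weighted estimate for sequences that are convexly separated in the sense of [1]. The idea of enlarging by a unit ball and comparing caps comes from polyhedral approximation, cf. [7, 11].

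**Lemma 2.5.** *Let $z_1,\dots,z_L\in U_1(0)\subseteq\mathbb R^n$, let $\theta_1,\dots,\theta_L$ be unit vectors, and let $d_1,\dots,d_L\in(0,1]$. Suppose that*

$$\langle\theta_j,z_j-z_k\rangle\ge d_j\quad\text{whenever }j<k.\tag{4}$$

*Then $\sum_jd_j^p\le8^p$ for $p=(n+1)/2$.*

*Proof.* Consider the caps $A_j=\{y\in U_1(z_j):\langle\theta_j,y-z_j\rangle>1-d_j\}$. If $j<k$ and $y\in A_k$, then (4) gives $\langle\theta_j,y-z_j\rangle\le1-d_j$. Thus the caps are disjoint subsets of $U_2(0)$.

Let $\omega_n$ be the volume of the unit ball, with $\omega_0=1$. Up to a null set, $A_j$ contains a cone of height $d_j$ and base radius $\sqrt{d_j}$, whose volume is $\omega_{n-1}d_j^p/n$. Since $\omega_n\le2\omega_{n-1}$ and $n\le2^p$, it follows that $\sum_jd_j^p\le n2^{n+1}\le8^p$. □

**Theorem 2.6.** *Let $f$ be admissible on $\mathbb R^n$, let $x^*\in S$ and $R>0$, and define*

$$s(r)=\inf\{\|\xi\|:\ x\in U_R(x^*),\ \xi\in\partial f(x),\ f(x)-f_{\min}\ge r\}.$$

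*Then, with $p=(n+1)/2$,*

$$p\int_0^\infty\Big(\frac r{s(r)}\Big)^p\frac{dr}r\le(64R)^p.\tag{5}$$

*Proof.* Assume $x^*=0$ and $f_{\min}=0$. For $j\in\mathbb Z$, let $\sigma_j$ be the infimum of $\|\xi\|$ over all pairs $(x,\xi)$ with

$$\|x\|\le R,\qquad\xi\in\partial f(x),\qquad2^j\le f(x)<2^{j+1}.$$

Since $f(x)\le\langle\xi,x\rangle$, we have $\sigma_j\ge2^j/R$.

Take finitely many indices $j$ of the same parity with $\sigma_j<\infty$, and one such pair $(x_j,\xi_j)$ for each. For two of these indices $i<j$,

$$\langle\xi_j,x_j-x_i\rangle\ge f(x_j)-f(x_i)\ge2^{j-1}.$$

Lemma 2.5 therefore applies to the points $x_j/R$, listed by decreasing $j$, with $\theta_j=\xi_j/\|\xi_j\|$ and $d_j=2^{j-1}/(R\|\xi_j\|)\le1/2$. Optimizing over the pairs and adding the two parities gives

$$\sum_{j\in\mathbb Z}(2^{j-1}/\sigma_j)^p\le2(8R)^p.$$

Finally, $s(r)^{-p}\le\sum_{j:\,2^{j+1}>r}\sigma_j^{-p}$. Hence the left-hand side of (5) is at most $\sum_j(2^{j+1}/\sigma_j)^p\le2(32R)^p\le(64R)^p$. □

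With the exponent 1 in place of $p$, the integral in (5) would be $\int dr/s(r)$. This is the kind of integral that characterizes the KL inequality in [5].

We can now state the main upper bound. For a set $B$ of finite dimension, put

$$p(B)=1+\tfrac12\min\{\dim B,\ \dim X-1\}.$$

**Theorem 2.7.** *Let $x^*\in S$, let $B\subseteq U_R(x^*)$ have finite dimension, and let $p=p(B)$. Then $[E]_p\le64R^2$. In particular, every run of Algorithm 2.1 with nondecreasing $(\gamma_k)$ satisfies*

$$\sum_{k\ge1}\Big(1-\frac{\gamma_{k-1}}{\gamma_k}\Big)\Big(\gamma_k\big(f(x^{k+1})-f_{\min}\big)\Big)^p\le(64R^2)^p.\tag{6}$$

*Proof.* If $\dim B<\dim X$, the first claim follows from Theorem 2.4(b). Otherwise, $X=\mathbb R^n$ and $p=(n+1)/2$. Suppose that $0<r<E(\gamma)$. Then $f(x)-f_{\min}>r$ for some $x=J_\gamma u$ with $u\in B$. Lemma 2.2 gives $x\in U_R(x^*)$ and $\|u-x\|\le R$, so that $s(r)\le R/\gamma$.

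For any $q>0$, the number $[E]_q^q$ is the measure of $\{(\gamma,r):0<r<E(\gamma)\}$ with respect to $d(\gamma^q)\,d(r^q)$. This set lies in $\{\gamma\le R/s(r)\}$, and hence

$$[E]_q^q\le qR^q\int_0^\infty\Big(\frac r{s(r)}\Big)^q\frac{dr}r.\tag{7}$$

For $q=p$, Theorem 2.6 yields the first claim. The $k$th term in (6) is at most $(\gamma_k^p-\gamma_{k-1}^p)E(\gamma_k)^p$, and these numbers sum to at most $[E]_p^p$. □

The constant 64 does not depend on the dimension. If $\gamma_k\ge2\gamma_{k-1}$, then the scaled errors $\gamma_k(f(x^{k+1})-f_{\min})$ have $\ell^p$-norm at most $128R^2$. The $\mathcal O(1/\gamma_k)$ estimate in [12, Thm. 2.3] corresponds to the endpoint $p=\infty$.

## 3 Examples and Counterexamples

Our examples are built by cutting successive caps from a convex set. This idea also underlies the counterexample in [5] and the lower bound for Kelley's method in [13, Sec. 3.3.2]. Here, the depths of the caps are prescribed and the anchors must lie in a given set.

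Let $e$ be a unit vector. For $y\perp e$ with $\|y\|\le1$, put $\theta(y)=(y+e)/\|y+e\|$. Then

$$1-\langle\theta(y),\theta(y')\rangle\ge\tfrac18\|y-y'\|^2.\tag{8}$$

Indeed, let $\vartheta$ be the angle between these vectors. Twice the area of the triangle with vertices $0$, $y+e$, $y'+e$ is at least $\|y-y'\|$ and at most $2\sin\vartheta$. It remains to use $1-\cos\vartheta\ge\frac12\sin^2\vartheta$.

Now fix a subspace $V\perp e$ of finite dimension $m\ge0$, and define the closed convex cones

$$\Gamma_\beta=\{t(y+e):\ t\ge0,\ y\in V,\ \|y\|\le\beta\},\qquad0<\beta\le1.$$

The following result is a converse to Lemma 2.5. It needs no monotonicity of the depths $d_k$.

**Lemma 3.1.** *Let $p=1+m/2$, and let $(d_k)_{k\ge k_0}$ be positive numbers with $\sum_kd_k^p\le16^{-p}$. Then there are a nonincreasing null sequence $(\beta_k)\subseteq(0,1]$ and points $z_k\in\Gamma_{\beta_k}$ with $d_k\le\|z_k\|\le\beta_k$ such that (4) holds with $\theta_j=z_j/\|z_j\|$.*

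*Proof.* Split the indices into consecutive nonempty finite blocks $I_0,I_1,\dots$ with $\sum_{k\in I_i}d_k^p\le(8^{-i}/16)^p$. Put $\beta_k=2^{-i}$ for $k\in I_i$.

Fix a block and write $\beta=2^{-i}$. Until the last paragraph of the proof, all indices belong to this block. Choose $z_k$ successively as a point of largest norm $\rho_k$ in the compact set

$$C_k=\{z\in\Gamma_\beta:\ \|z\|\le\beta,\ \langle\theta_j,z\rangle\le\rho_j-d_j\text{ for all }j<k\}.$$

We show by induction that $z_k$ exists and $\rho_k\ge7\beta/8$. The first point has norm $\beta$. If the claim holds for all $j<k$, then $0\in C_k$ because $d_j\le\beta/16$. Hence $z_k$ exists.

Let $t\in(\rho_k,\beta)$, and let $l\le k$ be the first index with $\rho_l<t$. For every $y\in V$ with $\|y\|\le\beta$, the point $t\theta(y)$ lies outside $C_l$. Thus $t\langle\theta_j,\theta(y)\rangle>\rho_j-d_j$ for some $j<l$. Since $\rho_j\ge t$, this implies

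$$\rho_j-d_j<t\le\rho_j\quad\text{and}\quad1-\langle\theta_j,\theta(y)\rangle<d_j/t.$$

Writing $\theta_j=\theta(y_j)$, we obtain $\|y-y_j\|^2<8d_j/t$ from (8). A comparison of volumes in $V$ gives

$$\beta^m\le\sum_{j<k}\mathbf 1_{(\rho_j-d_j,\rho_j]}(t)\,(8d_j/t)^{m/2}.$$

Multiply by $pt^{m/2}$ and integrate over $(\rho_k,\beta)$. Then

$$\beta^m(\beta^p-\rho_k^p)\le p\,8^{p-1}\sum_{j<k}d_j^p\le\tfrac p8\,2^{-p}\beta^{3p}\le\tfrac18\beta^{m+p}.$$

Hence $\rho_k/\beta\ge(\rho_k/\beta)^p\ge7/8$, which completes the induction.

Within a block, (4) holds by construction. If $j\in I_i$ and $k$ lies in a later block, then $\langle\theta_j,z_j-z_k\rangle\ge7\beta/8-\beta/2\ge d_j$. □

**Example 3.2.** Let $p=1+m/2$, and let $h:[1,\infty)\to[0,\infty)$ be nonincreasing with

$$\int_1^\infty(\gamma h(\gamma))^p\,\frac{d\gamma}\gamma<\infty.\tag{9}$$

Consider the $m$-dimensional disk $D=\{2(y+e):y\in V,\ \|y\|\le1\}$. We construct a convex function $f\in C^\infty(X)$ with $S=\{0\}$ and $f_{\min}=0$, and anchors $u(\gamma)\in D$ converging to $2e$, such that $f(J_\gamma u(\gamma))\ge h(\gamma)$ for all large $\gamma$.

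Put $d_k=2^{k+1}h(2^{k-3})+k^{-2}$. By (9) and monotonicity, $\sum_kd_k^p<\infty$. Hence Lemma 3.1 applies for some $k_0\ge3$. Choose a convex $\chi\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $\chi(t)=t-\frac12$ for $t\ge1$. Then $0\le\chi'\le1$. Define

$$f(x)=\sum_{j\ge k_0}2^{-j}\Big[d_j\,\chi\Big(1+\frac{\langle\theta_j,x-z_j\rangle}{d_j}\Big)+\chi\big(\|x\|^2-\beta_j^2\big)\Big].$$

Since $j^{-2}\le d_j\le1$, the $l$th derivative of the $j$th term is $\mathcal O(2^{-j}j^{2l})$, uniformly on bounded sets. Thus $f$ is of class $C^\infty$, and it is convex and nonnegative. We have $f(0)=0$ because $\|z_j\|\ge d_j$, and $f(x)>0$ for $x\ne0$ because $\beta_j\to0$.

At $x=z_k$, the first argument of $\chi$ is nonpositive for $j<k$ by (4), and it equals 1 for $j=k$. The second argument is nonpositive for $j\le k$. Therefore $f(z_k)\ge2^{-k-1}d_k\ge h(2^{k-3})$, and

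$$\xi_k:=\nabla f(z_k)=2^{-k}\theta_k+\sum_{j>k}2^{-j}(a_j\theta_j+2b_jz_k)$$

for some $a_j,b_j\in[0,1]$ depending on $k$. It follows that $\xi_k\in\Gamma_{\beta_k}$ and $0<\langle\xi_k,e\rangle\le2^{2-k}$. Set

$$t_k=\frac{2-\langle z_k,e\rangle}{\langle\xi_k,e\rangle}\ge2^{k-2}\quad\text{and}\quad w_k=z_k+t_k\xi_k.$$

Then $J_{t_k}w_k=z_k$. Moreover, $w_k\in\Gamma_{\beta_k}$ and $\langle w_k,e\rangle=2$, so that $w_k\in D$ and $\|w_k-2e\|\le2\beta_k$. For $2^{k-3}\le\gamma<2^{k-2}$, put $u(\gamma)=w_k$. Since $\gamma\le t_k$, Lemma 2.2 yields

$$f(J_\gamma u(\gamma))\ge f(z_k)\ge h(2^{k-3})\ge h(\gamma).\qquad\Diamond$$

This leads to our first characterization.

**Theorem 3.3.** *Let $B\subseteq X$ be nonempty, bounded, convex and of finite dimension. For a nonincreasing function $h:[1,\infty)\to[0,\infty)$, the following are equivalent.*

*(a) There is an admissible $f$ with $E_{f,B}(\gamma)\ge h(\gamma)$ for all large $\gamma$.*

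*(b) Condition (9) holds with $p=p(B)$.*

*(c) There is a convex $f\in C^\infty(X)$ with a unique minimizer that has the following property. For every sequence $\gamma_k\to\infty$, Algorithm 2.1 has a run with convergent anchors and $f(x^{k+1})-f_{\min}\ge h(\gamma_k)$ for all large $k$.*

*Proof.* Clearly (c) implies (a), and (a) implies (b) by Theorem 2.7.

Assume (b), and put $m=\min\{\dim B,\dim X-1\}$. Since $B$ has nonempty relative interior and $m<\dim X$, we can choose $V$, $e$, $c\in X$ and $\kappa>0$ such that $c+\kappa D\subseteq B$. Let $f_0$ be the function from Example 3.2 for $h/\kappa^2$, and set $f(x)=\kappa^2f_0((x-c)/\kappa)$. Then

$$\operatorname{prox}_{\gamma f}(c+\kappa u)=c+\kappa\operatorname{prox}_{\gamma f_0}(u),$$

so the anchors $u^k=c+\kappa u(\gamma_k)$, for large $k$, give (c). □

For convergent anchors and $\gamma_k\to\infty$, the iterates converge strongly, as in Tikhonov regularization [12, Thm. 2.5]. Part (c) shows that convergence of the anchors does not improve the possible rates, even together with smoothness and uniqueness of the solution.

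Next, we show that the exponent in Theorem 2.6 is optimal.

**Example 3.4.** Let $X=\mathbb R^n$ and $0<q<(n+1)/2$. Apply Example 3.2 with $m=n-1$ and $h(\gamma)=\gamma^{-1}(\log(1+\gamma))^{-1/q}$. Then $[E_{f,D}]_q=\infty$. Since $D\subseteq U_3(0)$, inequality (7) with $R=3$ gives

$$\int_0^\infty\Big(\frac r{s(r)}\Big)^q\frac{dr}r=\infty.$$

The divergence occurs at $r=0$, because $s(r)\ge r/3$ and $s(r)=\infty$ for large $r$. Thus no exponent below $(n+1)/2$ is possible in Theorem 2.6, even for $C^\infty$ functions with a unique minimizer. ◊

To treat arbitrary sets $B$, we use a supremum of affine functions.

**Example 3.5.** Let $R>0$, $\delta\in(0,1]$ and $N\in\mathbb N\cup\{\infty\}$. Suppose that $B$ contains $N$ points $w_i$ with $R/2\le\|w_i\|\le R$ whose directions $\theta_i=w_i/\|w_i\|$ satisfy $\langle\theta_i,\theta_l\rangle\le1-\delta$ for $i\ne l$. Put $\varepsilon=\delta R^2/32$. We construct an admissible $f$ with $0\in S$ such that $8^kE(8^k)\ge\varepsilon$ for at least $N/\delta$ indices $k$, and for all $k\ge1$ if $N=\infty$.

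Let $T=\lfloor1/\delta\rfloor$ if $N<\infty$, and $T=0$ otherwise. Number the pairs $(t,i)$ with $t\in\{0,\dots,T\}$ lexicographically by $k=1,2,\dots$. For the $k$th pair, put

$$z_k=\tfrac R8(2-t\delta)\,\theta_i\quad\text{and}\quad v_k=w_i-z_k.$$

Then $R/8\le\|z_k\|\le R/4$, and $v_k$ is a positive multiple of $\theta_i$ with $R/4\le\|v_k\|\le R$. In particular, $\langle v_k,z_k\rangle\ge\varepsilon$. Using the separation of the directions for equal values of $t$, and the difference of the radii otherwise, we obtain

$$\langle v_j,z_k-z_j\rangle\le-\varepsilon\quad(j<k),\qquad\langle v_j,z_k-z_j\rangle\le4(j-k)\varepsilon\quad(j>k).$$

The convex Lipschitz function

$$f(x)=\sup_j\ 8^{-j}\big(\varepsilon+\langle v_j,x-z_j\rangle\big)_+$$

is nonnegative and vanishes at 0. Since $1+4l\le8^l$ for $l\ge1$, the supremum at $x=z_k$ is attained for $j=k$. Hence $f(z_k)=8^{-k}\varepsilon$ and $8^{-k}v_k\in\partial f(z_k)$. The latter means that $z_k=J_{8^k}w_i$, which proves the claim. ◊

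**Theorem 3.6.** *Let $X$ be infinite-dimensional, and let $B\subseteq X$ be nonempty and bounded.*

*(a) Let $R\ge2\operatorname{diam}B$ and $0<\varepsilon\le R^2/32$. Then*

$$\frac{R^2}{32\varepsilon}\,N(B,8\sqrt\varepsilon)\le\sup_f\ \nu_{f,B}(\varepsilon)\le\frac{4R^2}\varepsilon\,N(B,\sqrt\varepsilon/2),$$

*where the supremum is over all admissible $f$ that have a minimizer $x^*$ with $B\subseteq U_R(x^*)$.*

*(b) If $B$ is relatively compact, then $\gamma E_{f,B}(\gamma)\to0$ as $\gamma\to\infty$ for every admissible $f$. Otherwise, there is an admissible $f$ with $\liminf_{\gamma\to\infty}\gamma E_{f,B}(\gamma)>0$.*

*Proof.* (a) The upper bound is Theorem 2.4(a). For the lower bound, take finitely many points $w_1,\dots,w_N\in B$ with pairwise distances at least $8\sqrt\varepsilon$. Choose a unit vector $e$ orthogonal to all $w_i-w_1$, and translate so that $w_1=\frac R2e$. Then $B\subseteq U_R(0)$ and $w_i=\frac R2(y_i+e)$, where

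$$y_i\perp e,\qquad\|y_i\|\le1,\qquad\|y_i-y_l\|\ge16\sqrt\varepsilon/R\quad(i\ne l).$$

By (8), Example 3.5 applies with $\delta=32\varepsilon/R^2$ and gives $\nu_{f,B}(\varepsilon)\ge NR^2/(32\varepsilon)$.

(b) If $B$ is relatively compact, Theorem 2.4(a) shows that $\nu_{f,B}(\varepsilon)<\infty$ for all $\varepsilon>0$. The first claim follows from the monotonicity of $E$.

Otherwise, $B$ contains a weakly convergent sequence $(w_i)$ with no strongly convergent subsequence. After translating and passing to a subsequence, we have $w_i\rightharpoonup0$ and $R/2\le\|w_i\|\le R$ for some $R>0$. The directions $\theta_i$ also converge weakly to zero, so a further subsequence satisfies $\langle\theta_i,\theta_l\rangle\le1/2$ for $i\ne l$. Example 3.5 with $N=\infty$ and the monotonicity of $E$ complete the proof. □

Thus the rate observed in [12, Ex. 3.3] is possible precisely when the anchor set fails to be relatively compact.

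## 4 The Augmented Lagrangian Method

Let $Z$ be a Banach space and $K\subseteq\mathbb R^n$ a nonempty closed convex cone. Consider

$$\min\ F(z)\quad\text{s.t.}\quad g(z)\in K,\tag{10}$$

where $F:Z\to\mathbb R\cup\{+\infty\}$ is proper and convex, and $g:Z\to\mathbb R^n$ is $C^1$ and concave for the order induced by $K$. Let $K^\circ$ be the polar cone, $L(z,\lambda)=F(z)+\langle\lambda,g(z)\rangle$ the Lagrangian, and $Q(\lambda)=\inf_zL(z,\lambda)$ the dual function. The safeguarded augmented Lagrangian method computes

$$z^{k+1}\in\operatorname*{argmin}_z\Big\{F(z)+\frac{\gamma_k}2\Big\|P_{K^\circ}\Big(g(z)+\frac{u^k}{\gamma_k}\Big)\Big\|^2\Big\},\qquad\lambda^{k+1}=P_{K^\circ}\big(u^k+\gamma_kg(z^{k+1})\big),$$

where $P_{K^\circ}$ is the projection and the minimizers are assumed to exist.

Let $f=-Q$ on $K^\circ$ and $f=+\infty$ elsewhere. By [12, Thm. 4.1], which extends Rockafellar's correspondence [14],

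$$\lambda^{k+1}=\operatorname{prox}_{\gamma_kf}(u^k)\quad\text{and}\quad Q(\lambda^{k+1})=L(z^{k+1},\lambda^{k+1}).\tag{11}$$

Hence $L(z^{k+1},\lambda^{k+1})$ is a computable lower bound for the optimal value $F_{\min}$ of (10).

**Corollary 4.1.** *Suppose that $Q(\lambda^*)=F_{\min}\in\mathbb R$ for some $\lambda^*\in K^\circ$, that $\|u^k-\lambda^*\|\le R$ for all $k$, and that $(\gamma_k)$ is nondecreasing. Then, with $p=(n+1)/2$,*

$$\sum_{k\ge1}\Big(1-\frac{\gamma_{k-1}}{\gamma_k}\Big)\Big(\gamma_k\big(F_{\min}-L(z^{k+1},\lambda^{k+1})\big)\Big)^p\le(64R^2)^p.$$

*For every smaller positive exponent, there are a problem and a run satisfying these assumptions for which the series diverges.*

*Proof.* The function $f$ is admissible with minimizer $\lambda^*$. The estimate therefore follows from (11) and Theorem 2.7 with $B=U_R(\lambda^*)$.

For $0<q<p$, take $f$ from Example 3.4 and let $F$ be its convex conjugate. Put $Z=\mathbb R^n$, $g(z)=-z$ and $K=\{0\}$. Then $Q=-f$ and $Q(0)=F_{\min}=0$, and the subproblems are solvable by strong convexity. With $\gamma_k=2^k$ and the anchors from Example 3.2, the scaled errors are eventually at least $(\log(1+2^k))^{-1/q}$. This sequence is not $q$-summable. □

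The exponent depends only on the number of penalized constraints. The dimension of the primal space plays no role in the estimate.

## 5 Final Remarks

We have characterized the possible worst-case rates of the generalized proximal-point method for every finite-dimensional bounded convex anchor set. Each dimension of the set raises the summability exponent by $1/2$, until its dimension reaches that of a hyperplane. For general bounded sets in infinite-dimensional spaces, Theorem 3.6 gives two-sided counting estimates, but not an exact integral test.

The upper bounds hold for every choice of anchors, whereas the lower bounds use anchors adapted to $f$. A specific rule, such as projecting $x^k$ onto $B$, may therefore have better rates.
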